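# How Tiny Can the Index Be? The Exact Number of Bits per Point for Filtering $c$-Approximate Nearest Neighbor Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SRS method answers a $c$-approximate nearest neighbor ($c$-ANN) query in Euclidean space by storing a few words per point and verifying a small constant fraction $\gamma$ of the dataset. We ask how much index this guarantee requires.

We determine the answer exactly. For every ratio $c$, fraction $\gamma$ and success probability $p$, the smallest index that produces such a candidate list on every dataset of $n$ points has $(R_c(\gamma,p)+o(1))n$ bits, where $R_c$ is given by a formula involving one-dimensional Gaussian integrals. Besides these bits, the optimal index keeps only a constant number of data points. The rate does not depend on the dimension or the spread of the data. At the default parameters of SRS, which stores six words per point, it is less than one bit per point. The main tool is a reduction from arbitrary datasets to random ones that stores nothing per point.

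## 1. INTRODUCTION

Many methods for high-dimensional nearest neighbor search work in two phases. A small index proposes candidates, and the candidates are then fetched and compared with the query.

Sun, Wang, Qin, Zhang and Lin [20] showed that a very small index already gives a worst-case guarantee. Their method, SRS, stores six Gaussian projections of each point. It finds a 4-ANN among $0.00242n$ candidates with probability at least $1/2-1/e$. Both costs are linear in $n$, so the value of such a method lies in its constants. The usual theory of nearest neighbor search ignores constant factors and cannot say how good these are.

In this paper, we find the best possible constants. Let $\Phi$ be the standard normal distribution function, let $Z\sim\mathcal N(0,1)$, and let $\log$ have base 2. For $\alpha\in[0,1]$ and $\lambda\ge0$, put

$$\rho=1-\frac1{c^2},\qquad h_\alpha(z)=\Phi\!\left(\frac{\Phi^{-1}(\alpha)+\rho z}{\sqrt{1-\rho^2}}\right),\qquad F_\lambda(\alpha)=\log\mathbf E\,2^{\lambda h_\alpha(Z)},$$

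with $h_0=0$ and $h_1=1$. Let $\hat F_\lambda(\gamma)$ be the maximum of $\mathbf EF_\lambda(A)$ over random variables $A\in[0,1]$ with $\mathbf EA\le\gamma$. This is the concave envelope of $F_\lambda$. The optimal number of bits per point is

$$R_c(\gamma,p)=\sup_{\lambda\ge0}\big(\lambda p-\hat F_\lambda(\gamma)\big).$$

Our contributions are as follows.

- We map any dataset and its queries to unit vectors, using a constant number of data points as pivots. With high probability, a query is almost orthogonal to almost all the data. Either a pivot already answers it, or it has correlation at least about $\rho$ with its nearest neighbor (Theorem 1).
- We build an index with $(R_c(\gamma,p)+o(1))n$ bits for every dataset in every dimension (Theorem 2).
- We prove that no candidate-generating index is smaller once $d/\log n\to\infty$ (Theorem 3).

For the SRS guarantee quoted above, $0.66<R_c<1$. These results describe the limit as $n$ grows. The number of pivots is a very large constant, and we do not propose the construction as a practical replacement for SRS.

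## 2. PRELIMINARIES

### 2.1 Problem Definition

A dataset $D$ consists of distinct points $o_1,\dots,o_n\in\mathbb R^d$ in a read-only file. The ID of a point is its position in the file. For a query $q$ with nearest neighbor $o^*$, a *$c$-ANN* is a point $o\in D$ with $\|q-o\|\le c\|q-o^*\|$.

A *filter* with $B$ bits and $K$ pivots is a pair of measurable procedures. They share a random seed that is independent of $D$ and $q$.

- The builder reads $D$ and outputs a string of $B$ bits and a set of at most $K$ data points, called *pivots*.
- The query procedure reads $q$, the string, and the IDs and coordinates of the pivots. It outputs at most $\gamma n$ IDs.

It is a *$(c,\gamma,p)$-filter* if, for every $D$ and $q$, the output contains a $c$-ANN with probability at least $p$. Throughout, $c>1$ and $0<\gamma<p<1$ are fixed, and $R=R_c(\gamma,p)$.

The budgeted SRS algorithms are filters, because early termination only shortens a list that the index and the query have already determined. So are methods that rank quantized vectors and verify the top of the ranking.

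### 2.2 Gaussian Inequalities and Enclosing Balls

Let $X,W$ be independent standard Gaussian vectors, and define $T_\rho f(x)=\mathbf Ef(\rho x+\sqrt{1-\rho^2}\,W)$. Measures of sets and norms of functions are Gaussian. If $Q=\{x:x_1\ge-\Phi^{-1}(\alpha)\}$, then $T_\rho1_Q(x)=h_\alpha(x_1)$.

FACT 1 (Slepian [19]). *For jointly Gaussian standard variables $Z,Z'$ with correlation $\theta$, the probability $\mathbf{Pr}[Z\ge z,Z'\ge z']$ is continuous and nondecreasing in $\theta\in[-1,1]$.*

FACT 2 (Borell [5]). *Replacing two sets $A,Q$ by half-spaces of the form $\{x_1\ge\cdot\}$ with the same measures does not decrease $\mathbf E[1_A(X)\,T_\rho1_Q(X)]$.*

FACT 3 (Nelson [16]). *For $k>1$, $\|T_\rho f\|_{1+(k-1)/\rho^2}\le\|f\|_k$.*

FACT 4 (Bădoiu and Clarkson [4]). *Let a finite set have minimum enclosing ball with center $a^*$ and radius $r^*$. Choose any point $y_1$ of the set, and let $y_{i+1}$ be a point of the set farthest from the mean of $y_1,\dots,y_i$. Then the mean of $y_1,\dots,y_t$ is within $r^*/\sqrt t$ of $a^*$.*

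## 3. RELATED WORKS

### 3.1 Small Indexes

SRS [20] and the embeddings with slack of Anagnostopoulos, Emiris and Psarros [1] store $O_c(\log(1/\gamma))$ real projections per point. Indyk and Wagner [11] return a $(1+\xi)$-ANN without verification. For polynomially bounded integer coordinates they use $O(\xi^{-2}\log n\log(1/\xi))$ bits per point, and they prove a nearly matching lower bound. For function inversion, the exact-match analogue of our problem, Golovnev et al. [9] show that candidate lists of length $T$ cost $\Theta(n\log(n/T))$ bits. None of these results determines the constant.

### 3.2 Data-Dependent Methods

Andoni and Razenshteyn [3] reduce worst-case near neighbor search to random instances, and Andoni et al. [2] extend this to time-space trade-offs. We borrow their idea of enclosing a spherical cap in a smaller ball. Their reductions fix a search radius, record which points belong to each cluster, and allow $n^{o(1)}$ losses. We cannot afford even one extra bit per point.

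Encoding residuals from cluster centers is standard in quantization [8, 13], again with cluster membership recorded. Our lower bound uses a planted random instance and a noise stability inequality, following [2, 15].

### 3.3 Correlation Testing

Sahasranand and Tyagi [17] test whether one pair of Gaussian vectors is $\rho$-correlated by sending the name of a random codeword. They show that false-alarm probability $\gamma$ costs $\rho^{-2}\log(1/\gamma)+O(\sqrt{\log(1/\gamma)})$ bits. Hadar and Shayevitz [10] estimate correlations by sending the position of a maximum. Our code applies these ideas to blocks of points, as in Shannon's rate-distortion theory, with a score chosen to make it exactly optimal at fixed $\gamma$. Ingber, Courtade and Weissman [12] compute rates for similarity queries per *coordinate*, for random data and without false negatives.

## 4. OVERVIEW

Suppose first that the data are unit vectors, that the query has correlation $\rho$ with its nearest neighbor, and that it is orthogonal to the other points. Give each point $y$ a Gaussian vector $g$, and accept $y$ when $\langle g,q\rangle\ge-\Phi^{-1}(\alpha)$. An orthogonal point is accepted with probability $\alpha$. The nearest neighbor is accepted with conditional probability $h_\alpha(\langle g,y\rangle)$. The builder tries many assignments of Gaussian vectors to a block of points and stores the name of the one with the largest total score. No projected value is stored.

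The difficulty is to reach this situation from an arbitrary dataset. We partition the data into cells and replace each point by its direction from its cell's center. Since the cell cannot be stored, the query uses its *own* nearest center, which may be a different one. This is harmless if the data point's residual has no appreciable component toward any other center. We refine the partition so that this holds with high probability for each point. Very tight cells and sparsely populated distance scales are handled by hashing.

## 5. OUR METHODS

This section gives the construction and states the results. The proofs are in Section 6.

### 5.1 Choosing Internal Parameters

A *code* consists of a block length $m$, a number of rows $L$ that is a power of two, and a distribution $\mu$ on $[0,1]$. Draw $A_1,\dots,A_m\sim\mu$ and standard normals $Z_{l,j},W_{l,j}$ for $l\le L$ and $j\le m$, all independently. Let $l^*$ be the first row maximizing $\sum_jh_{A_j}(Z_{l,j})$. The *acceptance curve* of the code is

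$$P(\theta)=\mathbf{Pr}\big[\theta Z_{l^*,1}+\sqrt{1-\theta^2}\,W_{l^*,1}\ge-\Phi^{-1}(A_1)\big].$$

LEMMA 1. *For every $\delta>0$ there is a code with $\log L\le(R+\delta)m$ whose acceptance curve is continuous and nondecreasing, with $P(0)<\gamma$ and $P(\rho)>p$.*

Given a tolerance $\delta$, take the code for $\delta/2$. Choose $\beta\in(0,\rho)$ with

$$P(\beta)\le\gamma-3\beta,\qquad P(\rho-\beta)\ge p+3\beta,\tag{1}$$

and set $\eta=\beta^3$ and $M=\lceil\beta^{-3}\rceil$.

The embedding depends only on $c$ and $\eta$. Choose an integer $N$ with $\epsilon:=1/N\le\min(\eta/9,\rho/8)$, and set

$$C=8/\rho^2,\qquad\Lambda=C^N,\qquad t=25N^4,\qquad J=\lceil2N^2\ln(4\Lambda^8)\rceil.$$

### 5.2 Indexing

#### 5.2.1 The Embedding

All random choices below are independent and belong to the seed. The variables $U_1,\dots,U_5$ are uniform on $[0,1]$. Ties are broken by fixed rules.

**Step 1: Bands.** Let $S_0$ consist of $N$ independent uniform data points, and let $s(z)$ be the distance from $z$ to $S_0$. For $j\in\mathbb Z$ put $\sigma_j=\Lambda^{j+U_1}$. A point $z\notin S_0$ lies in the *band* $j=j(z)$ for which $\sigma_{j-1}<s(z)\le\sigma_j$. A band is *heavy* if it contains more than $\epsilon n$ data points, and *light* otherwise.

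**Step 2: Cells.** Treat each heavy band $j$ separately. Partition its data points into *cells* according to their nearest point of $S_0$. Then refine the partition in rounds.

In each round, apply Fact 4 to every cell to obtain $t$ points. Their mean $a$ is the *center* of the cell, and its *radius* is $r=\max_y\|y-a\|$. The cell is *active* if $r>\Lambda^{-4}\sigma_j$. For $y$ in an active cell put $u_y=(y-a)/r$. Let $v$ be a unit top eigenvector of $\sum_yu_yu_y^\top$, summed over the active cells of the band.

A point $y$ of an active cell *moves* if one of these tests holds:

- **(M1)** $\|u_y\|^2<1-\epsilon^2$;
- **(M2)** $\langle u_y,w\rangle>\epsilon$. There is one such test for $w=v$, one for $w=-v$, and one for $w=(b-a)/\|b-a\|$ for each center $b\ne a$ of the band.

For the next round, split each active cell according to the first test that holds. The points that do not move form one further cell.

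Choose $I$ uniformly from $\{1,\dots,JN^2\}$, and retain the cells and centers of round $I$, before they are split. The pivot set $S$ consists of $S_0$ and the $t$ points of every retained cell.

**Step 3: Hashing.** Draw $g\sim\mathcal N(0,I_d)$. If $z$ lies in a heavy band $j$, let

$$\kappa(z)=\left\lfloor\frac{\langle g,z\rangle}{\epsilon\sigma_{j-1}}+U_2\right\rfloor,$$

which is the hash of Datar et al. [6]. In a light band let $\kappa(z)=0$. Writing $\{\cdot\}$ for the fractional part, put

$$H(z)=1+\big\lfloor N\{j(z)U_3+\kappa(z)U_4\}\big\rfloor,$$

and put $H(z)=0$ for $z\in S_0$.

**Step 4: The maps.** Extend $\mathbb R^d$ by new orthonormal vectors $e_0,\dots,e_N$, and let $\tau=\Lambda^{-2-U_5}$.

- Let the data point $y$ lie in a heavy band $j$, in a cell with center $a$ and radius $r$. If $r>\tau\sigma_j$ and $y\ne a$, set $\phi(y)=(y-a)/\|y-a\|$.
- Let the query $q$ lie in a heavy band $j$, and let $b$ be the center of that band nearest to $q$. If $\|q-b\|>\tau\sigma_j$, set $\psi(q)=(q-b)/\|q-b\|$.

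In all other cases the point is *hashed*: we set $\phi(y)=e_{H(y)}$ or $\psi(q)=e_{H(q)}$.

THEOREM 1. *Let $c>1$, $\eta>0$ and $n\ge N^2$. For every dataset, $|S|\le K$ for a constant $K=K(c,\eta)$, and $\psi$ can be evaluated from the seed, the pivots and $O_{c,\eta}(1)$ further bits. For every query $q$:*

1. *$\mathbf E\big[\frac1n\sum_{y\in D}|\langle\psi(q),\phi(y)\rangle|\big]\le\eta$.*
2. *With probability at least $1-\eta$, either $S$ contains a $c$-ANN of $q$, or $\langle\psi(q),\phi(o^*)\rangle\ge\rho-\eta$.*

#### 5.2.2 The Bit String

The seed also contains $M$ independent *codebooks*. Each consists of independent $A_1,\dots,A_m\sim\mu$ and $Lm$ independent standard Gaussian vectors $g_{l,j}\in\mathbb R^{d+N+1}$. Cut the file into blocks of $m$ consecutive points, padding the last block with dummy points that are mapped to $e_0$. Block $i$ uses codebook $i\bmod M$.

**Algorithm 1: Build**

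1. Compute $S$ and $\phi$. Store the pivots and the bits describing $\psi$.
2. For each block $y_1,\dots,y_m$, store the first row $l^*$ maximizing $\sum_jh_{A_j}(\langle g_{l,j},\phi(y_j)\rangle)$.

### 5.3 Answering $c$-ANN Queries

**Algorithm 2: Query**

1. Compute $\psi(q)$.
2. In each block, with stored row $l^*$, accept point $j$ if $\langle g_{l^*,j},\psi(q)\rangle\ge-\Phi^{-1}(A_j)$.
3. Output the pivots and the accepted data points, truncated to $\lfloor\gamma n\rfloor$ IDs.

THEOREM 2. *For every $\delta>0$ there are constants $K$ and $n_0$, depending only on $c,\gamma,p,\delta$, with the following property. For all $n\ge n_0$ and all $d$, Algorithms 1 and 2 form a $(c,\gamma,p)$-filter with at most $(R+\delta)n$ bits and $K$ pivots.*

THEOREM 3. *If $d/\log n\to\infty$, every $(c,\gamma,p)$-filter with $o(n)$ pivots has at least $(R-o(1))n$ bits.*

For fixed parameters, the seed consists of $O(d)$ random numbers, as in SRS. The builder makes a constant number of passes and eigenvector computations. Algorithm 2 takes $O(d+n)$ operations, since all its inner products can be computed before the string is scanned.

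### 5.4 An Example

Let $\mathrm{KL}$ denote relative entropy in bits, and $\mathrm{kl}(p\|\gamma)$ its value for two Bernoulli distributions.

LEMMA 2. *If a distribution $\nu$ satisfies $\mathbf E_\nu h_\gamma\ge p$, then $R\le\mathrm{KL}(\nu\|\mathcal N(0,1))$. Moreover,*

$$\frac{\mathrm{kl}(p\|\gamma)}{\rho^2}\le R\le\frac{(\Phi^{-1}(p)-\Phi^{-1}(\gamma))^2}{2\rho^2\ln2},$$

*and $R\sim p\rho^{-2}\log(1/\gamma)$ as $\gamma\to0$.*

Take the SRS parameters $c=4$, $\gamma=0.00242$ and $p=1/2-1/e\approx0.1321$. The lower bound gives $R>0.66$.

For an upper bound, rescale the normal density on each side of $3.2$ so that the upper side has mass $0.153$, and call the result $\nu$. Numerical integration gives $\mathbf E[h_\gamma(Z)\mid Z>3.2]>0.854$ and $\mathbf E[h_\gamma(Z)\mid Z\le3.2]>0.0018$, so $\mathbf E_\nu h_\gamma>p$. Hence

$$R\le\mathrm{kl}\big(0.153\,\|\,1-\Phi(3.2)\big)<1.$$

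Even at $p=0.99$, the closed-form bound gives $R<22$. For comparison, six 32-bit projections occupy 192 bits.

## 6. THEORETICAL ANALYSIS

### 6.1 Proof of Theorem 1

#### 6.1.1 Size and Stability of the Partition

There are fewer than $N$ heavy bands, and each starts with at most $N$ cells. One round turns $k$ cells into at most $k(k+3)$. Therefore

$$|S|\le K:=N+tN(N+2)^{2^{JN^2}}.$$

To evaluate $\psi$, it suffices to know which pivots form $S_0$ and which multisets of pivots define the centers. A center belongs to the band of its pivots, and the heavy bands are those that have centers. This description takes $O_{c,\eta}(1)$ bits.

LEMMA 3. *Given $S_0$ and $U_1$, each data point moves in round $I$ with probability at most $\epsilon^2$.*

PROOF. Fix $y$ in a heavy band $j$, and follow the minimum enclosing radius $r^*$ of its cell. It starts at most $\sigma_j$ and never increases. Fact 4 gives $r\le(1+\epsilon^2/5)r^*$, so $r^2\le(1+\epsilon^2/2)r^{*2}$.

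The points satisfying (M1) lie within $r\sqrt{1-\epsilon^2}$ of $a$. Those satisfying (M2) for a given $w$ lie within the same distance of $a+\epsilon rw$, because $\|u_y-\epsilon w\|^2\le1-2\epsilon^2+\epsilon^2$. Thus each move multiplies $r^{*2}$ by at most $(1-\epsilon^2)(1+\epsilon^2/2)\le e^{-\epsilon^2/2}$.

An active cell has $r^{*2}>\Lambda^{-8}\sigma_j^2/4$. So $y$ moves in at most $J$ of the $JN^2$ rounds. $\square$

#### 6.1.2 Typical Points

We prove part 1. Let $y$ be an independent uniform data point. The inner product $\langle\psi(q),\phi(y)\rangle$ vanishes if exactly one of the two points is hashed.

*Both points are hashed.* This case contributes at most $\mathbf{Pr}[H(q)=H(y)]$. Equality requires one of the following events.

- The point $y$ lies in $S_0$. This has probability at most $N/n\le\epsilon$.
- The pairs $(j,\kappa)$ of the two points differ, but $H$ agrees. The difference of the two values $jU_3+\kappa U_4$ is uniform modulo 1, so this has probability at most $2\epsilon$.
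- The points share a light band. This has probability at most $\epsilon$.
- We have $\|q-y\|<s(q)$. By symmetry between $y$ and the $N$ samples, this has probability at most $\epsilon$.
- The points share a heavy band $j$, we have $\|q-y\|\ge s(q)>\sigma_{j-1}$, and $\kappa$ agrees. Then $|\langle g,q-y\rangle|<\epsilon\|q-y\|$, which has probability at most $\epsilon$.

The total is at most $6\epsilon$.

*Neither point is hashed.* Consider any heavy band. Suppose it has $n'$ data points, of which $k$ move in round $I$. By the choice of $v$ and by (M2), every unit vector $z$ satisfies

$$\sum_y\langle z,u_y\rangle^2\le\sum_y\langle v,u_y\rangle^2\le k+\epsilon^2n',$$

where the sums run over the active cells. An unhashed point lies in an active cell. If it does not move, (M1) gives $\langle z,\phi(y)\rangle^2\le2\langle z,u_y\rangle^2$. So the unhashed points of the band satisfy $\sum_y\langle z,\phi(y)\rangle^2\le3k+2\epsilon^2n'$.

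Take $z=\psi(q)$, sum over all heavy bands and apply Lemma 3. This case contributes at most $5\epsilon^2$ to the expected squared inner product. By Cauchy–Schwarz, it contributes at most $3\epsilon$ to the expected absolute value.

The two cases add up to $9\epsilon\le\eta$.

#### 6.1.3 The Nearest Neighbor

We prove part 2. Write $x=o^*$. Failure requires that

$$c\|q-x\|<\|q-y\|\quad\text{for all }y\in S.\tag{2}$$

If this inequality holds for all $y\in S_0$, then $|s(x)-s(q)|<s(q)/c$. Both values are then positive and within a factor $c/(c-1)\le C$ of each other. Over the choice of $U_1$, they fall into different bands with probability at most $\ln C/\ln\Lambda=\epsilon$. Discard this event, and also the event that $x$ moves in round $I$.

If the common band is light, then $\psi(q)=\phi(x)$. So assume it is a heavy band $j$. Condition on $S_0,U_1,I$, which determine the cells and $S$, and assume (2). Let $a$ and $r$ be the center and radius of the cell of $x$, and let $b$ be the center of the band nearest to $q$.

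A pivot of this cell is within $2r$ of $x$, so (2) gives $\|q-x\|<2r/(c-1)$. Also $\|q-b\|\le\|q-a\|\le\|q-x\|+r$. Since $(c+1)/(c-1)\le4/\rho\le C$, we obtain

$$\|q-x\|\le Cr,\qquad\|q-b\|\le Cr.\tag{3}$$

LEMMA 4. *In this situation, if the cell of $x$ is active, then $\|q-b\|\ge r/C$, and the angle between $q-b$ and $x-a$ has cosine at least $\rho-4\epsilon$.*

PROOF. Put $u=q-a$ and $w=x-a$. The pivots $y_1,\dots,y_t$ of the cell have mean $a$ and lie within $r$ of it. Averaging the square of (2) over them gives

$$c^2\|u-w\|^2<\frac1t\sum_i\|q-y_i\|^2\le\|u\|^2+r^2.$$

Since (M1) fails, $r^2\le\|w\|^2/(1-\epsilon^2)\le(1+\epsilon)\|w\|^2$. Expanding $\|u-w\|^2$ now gives

$$2\langle u,w\rangle\ge(\rho-\epsilon)(\|u\|^2+\|w\|^2).$$

It follows that $\langle u,w\rangle\ge(\rho-\epsilon)\|u\|\|w\|$, and that $\|u\|\ge(\rho-\epsilon)\|w\|/2\ge\rho r/4$.

We now replace $a$ by $b$ on the query's side. Since $\|q-b\|\le\|u\|$, we have $\|b-a\|\le2\|u\|$. Since (M2) fails,

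$$\langle b-a,w\rangle\le\epsilon r\|b-a\|\le3\epsilon\|u\|\|w\|.$$

Subtracting gives

$$\langle q-b,w\rangle\ge(\rho-4\epsilon)\|u\|\|w\|.$$

By Cauchy–Schwarz, $\|q-b\|\ge(\rho/2)\|u\|\ge r/C$. Dividing the last display by $\|q-b\|\|w\|\le\|u\|\|w\|$ gives the bound on the cosine. $\square$

We next check that $q$ and $x$ are treated alike in Step 4. If the cell is inactive, (3) shows that $r$ and $\|q-b\|$ are both at most $\Lambda^{-3}\sigma_j\le\tau\sigma_j$, so both points are hashed. If it is active, these two numbers are within a factor $C$ of each other. The threshold $\tau\sigma_j$ then separates them with probability at most $\epsilon$. Discard this event.

If neither point is hashed, Lemma 4 gives $\langle\psi(q),\phi(x)\rangle\ge\rho-4\epsilon$. If both are hashed, then $r\le\Lambda^{-2}\sigma_j$. Over the choice of $g$ and $U_2$, (3) gives

$$\mathbf{Pr}[\kappa(q)\ne\kappa(x)]\le\frac{\mathbf E|\langle g,q-x\rangle|}{\epsilon\sigma_{j-1}}\le\frac{C}{\epsilon\Lambda}\le\epsilon.$$

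When $\kappa$ agrees, the inner product is 1.

The total failure probability is at most $3\epsilon+\epsilon^2\le\eta$. This proves Theorem 1. $\square$

### 6.2 The Rate Function and the Code

PROOF OF LEMMA 2. Jensen's inequality gives

$$\hat F_\lambda(\gamma)\ge F_\lambda(\gamma)\ge\lambda\mathbf E_\nu h_\gamma-\mathrm{KL}(\nu\|\mathcal N(0,1)),$$

which proves the first claim. For $\nu=\mathcal N(z,1)$ we have $\mathbf E_\nu h_\gamma=\Phi(\Phi^{-1}(\gamma)+\rho z)$, and the relative entropy is $z^2/(2\ln2)$. This gives the upper bound.

For bounded $f\ge0$, apply Fact 3 to $1+f/k$, raise both sides to the power $k$, and let $k\to\infty$. The result is $(\mathbf Ee^{T_\rho f/\rho^2})^{\rho^2}\le\mathbf Ee^f$. Taking $f$ to be $\rho^2\lambda\ln2$ times the indicator of a half-line yields

$$\rho^2F_\lambda(\alpha)\le\log\big(1-\alpha+\alpha2^{\rho^2\lambda}\big).$$

The right side is concave and nondecreasing in $\alpha$, so it also bounds $\rho^2\hat F_\lambda(\alpha)$. Optimizing over $\lambda$ gives the lower bound.

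Finally, let $p<a\le1$. Mixing with $A=0$ shows that $\hat F_\lambda(\gamma)\ge a\hat F_\lambda(\gamma/a)$, and hence $R_c(\gamma,p)\le aR_c(\gamma/a,p/a)$. Apply the upper bound, let $\gamma\to0$, and then let $a\downarrow p$. The result matches the lower bound. $\square$

PROOF OF LEMMA 1. The function $R_c$ is a supremum of convex functions, and it is finite by Lemma 2. So it is continuous on the open region $0<\gamma<p<1$. Choose $0<\gamma'<\gamma$ and $p<p_1<p_2<p_3<1$ with $R':=R_c(\gamma',p_3)\le R+\delta/2$.

*Choosing $\mu$.* The distributions on $[0,1]$ with mean at most $\gamma'$ form a convex, weakly compact set. The expression $\lambda p_3-\int F_\lambda\,d\mu$ is continuous and affine in $\mu$, and continuous and concave in $\lambda$. Sion's minimax theorem [18] therefore lets us exchange $\sup_\lambda$ and $\min_\mu$. This gives a single $\mu$ for which $G(\lambda)=\int F_\lambda\,d\mu$ satisfies

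$$\lambda p_3-G(\lambda)\le R'\quad\text{for all }\lambda\ge0.$$

The function $G$ is smooth, $G'(0)\le\gamma'$, and the display forces $\sup G'\ge p_3$. Fix $\lambda$ with $G'(\lambda)=p_2$.

*Finding a good row.* Consider the tilted law under which the pairs $(A_j,Z_j)$ are independent, $A_j\sim\mu$, and $Z_j$ has conditional density $2^{\lambda h_{A_j}(z)-F_\lambda(A_j)}$ relative to the standard normal. Under this law, $h_{A_j}(Z_j)$ has mean $p_2$, and the logarithm of the density has mean $\lambda p_2-G(\lambda)\le R'$. By the law of large numbers, the event

$$\sum_jh_{A_j}(Z_j)\ge p_1m,\qquad\sum_j\big(\lambda h_{A_j}(Z_j)-F_\lambda(A_j)\big)\le(R'+\delta/8)m$$

has tilted probability $1-o(1)$ as $m\to\infty$.

So, with probability $1-o(1)$ over $(A_j)$, its conditional tilted probability is at least $1/2$. By the second inequality, its conditional probability under standard normals is then at least $2^{-(R'+\delta/8)m-1}$. Take $\log L=\lceil(R'+\delta/4)m\rceil$. With probability $1-o(1)$, some row has score at least $p_1m$.

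*The acceptance curve.* By symmetry among the positions, for large $m$,

$$P(\rho)=\mathbf Eh_{A_1}(Z_{l^*,1})=\frac1m\,\mathbf E\max_l\sum_jh_{A_j}(Z_{l,j})\ge p_1-o(1)>p.$$

Also $P(0)=\mathbf EA_1<\gamma$, and $\log L\le(R+\delta)m$ for large $m$.

For monotonicity, fix a row $l$, and condition on the $A_j$ and on all the $Z$'s except $Z_{l,1}$. The event $l^*=l$ then says that $Z_{l,1}$ lies in an upper half-line, possibly empty or all of $\mathbb R$. By Fact 1, the conditional contribution of row $l$ to $P(\theta)$ is continuous and nondecreasing in $\theta$. Averaging and summing over $l$ preserves both properties. $\square$

### 6.3 Proof of Theorem 2

The string has $\lceil n/m\rceil\log L+O(1)$ bits, which is at most $(R+\delta)n$ for large $n$.

Fix $q$ and put $\theta_y=\langle\psi(q),\phi(y)\rangle$. Condition on the embedding. Within a block, the values $\langle g_{l,j},\phi(y_j)\rangle$ are independent standard normals, whatever the data are. The value $\langle g_{l,j},\psi(q)\rangle$ has correlation $\theta_{y_j}$ with the corresponding one and is independent of the others. Hence each $y$ is accepted with probability exactly $P(\theta_y)$.

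By part 2 of Theorem 1 and by (1), the untruncated list contains a $c$-ANN with probability at least $(1-\eta)P(\rho-\beta)\ge p+2\beta$.

It remains to bound the probability of truncation. By part 1 of Theorem 1, the fraction of points with $|\theta_y|>\beta$ has expectation at most $\beta^2$. It therefore exceeds $\beta$ with probability at most $\beta$. Fix an embedding for which it does not. By (1), the expected number of accepted points is at most $(P(\beta)+\beta)n\le(\gamma-2\beta)n$.

This number is a sum of $M$ independent terms, one per codebook. For large $n$ each term lies in $[0,2n/M]$, so the variance is at most $n^2/M$. By Chebyshev's inequality, the number exceeds $(\gamma-\beta)n$ with probability at most $\beta$.

Once $K\le\beta n$, truncation thus has probability at most $2\beta$, and the success probability is at least $p$. $\square$

### 6.4 Proof of Theorem 3

LEMMA 5. *If $Q\subseteq\mathbb R^d$ has Gaussian measure $\alpha$, then $\log\mathbf E\,2^{\lambda T_\rho1_Q(X)}\le F_\lambda(\alpha)$.*

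PROOF. For every $u\ge0$, Fact 2 gives

$$\mathbf E(T_\rho1_Q(X)-u)_+=\sup_A\mathbf E\big[1_A(X)(T_\rho1_Q(X)-u)\big]\le\mathbf E(h_\alpha(Z)-u)_+.$$

On $[0,1]$, the convex nondecreasing function $x\mapsto2^{\lambda x}$ equals 1 plus a nonnegative mixture of the functions $(x-u)_+$. The claim follows. $\square$

*The hard instance.* Fix $\rho'\in(\rho,1)$ and $\lambda>0$. In this proof, a prime on $F$ means that $\rho'$ replaces $\rho$. Let $o_1,\dots,o_n,W$ be independent standard Gaussian vectors, let $i^*$ be a uniform ID, and put

$$q=\rho'o_{i^*}+\sqrt{1-\rho'^2}\,W.$$

The variable $\|q-o_{i^*}\|^2/(2-2\rho')$ and the variables $\|q-o_i\|^2/2$ for $i\ne i^*$ all have the $\chi^2(d)$ distribution. Since $d/\log n\to\infty$, they are all $(1+o(1))d$ with probability $1-o(1)$. As $c^2(1-\rho')<1$, the point $o_{i^*}$ is then the only $c$-ANN. We may therefore fix a seed for which the filter outputs $i^*$ with probability at least $p-o(1)$.

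*One description.* Call a pair $\omega$, consisting of a $B$-bit string and a set $S$ of at most $K$ IDs, a *description*. Since $K=o(n)$, there are at most $2^{B+o(n)}$ descriptions.

Fix $\omega$, whether or not the builder would choose it, and condition on the points with IDs in $S$. Let $Q_i$ be the set of queries for which the query procedure then outputs $i$. On inputs where it is undefined, let it output nothing. Every query belongs to at most $\gamma n$ of these sets, so their Gaussian measures satisfy $\sum_i\alpha_i\le\gamma n$.

Put $Y_\omega=\sum_{i\notin S}T_{\rho'}1_{Q_i}(o_i)$. The summands are conditionally independent. Lemma 5, the inequality $F'_\lambda\ge0$ and the definition of $\hat F'_\lambda$ give

$$\mathbf E\big[2^{\lambda Y_\omega}\,\big|\,(o_i)_{i\in S}\big]\le2^{\sum_iF'_\lambda(\alpha_i)}\le2^{n\hat F'_\lambda(\gamma)}.$$

*All descriptions.* By Jensen's inequality,

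$$\lambda\,\mathbf E\max_\omega Y_\omega\le\log\sum_\omega\mathbf E\,2^{\lambda Y_\omega}\le B+o(n)+n\hat F'_\lambda(\gamma).$$

Given the dataset, the filter outputs $i^*$ with probability $\frac1n\sum_iT_{\rho'}1_{Q_i}(o_i)$, where the sets $Q_i$ belong to the description that the builder chose. This is at most $(K+\max_\omega Y_\omega)/n$. Hence $\mathbf E\max_\omega Y_\omega\ge(p-o(1))n$, and

$$\liminf B/n\ge\lambda p-\hat F'_\lambda(\gamma).$$

By dominated convergence, $F'_\lambda(\alpha)$ is jointly continuous in $(\rho',\alpha)\in(0,1)\times[0,1]$. It therefore converges uniformly to $F_\lambda(\alpha)$ as $\rho'\downarrow\rho$. Taking this limit and then the supremum over $\lambda$ proves the theorem. $\square$

## 7. DISCUSSIONS

### 7.1 More on the Results

*Counting the pivots.* If coordinates have $w$ bits and $dw=o(n)$, the pivots occupy $o(n)$ bits. The lower bound survives rounding the hard instance to multiples of $1/d$ in $[-d,d]$, because the planted point remains the only $c$-ANN with high probability. For such inputs, $(R+o(1))n$ is the optimal size of everything that is stored about the data.

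*The correlation $1-1/c^2$ is optimal.* If Theorem 1 held with a larger constant, Sections 6.2 and 6.3 would give a filter with the rate computed from that constant. By Lemma 2, this rate is below $R$ for small $\gamma$, contradicting Theorem 3.

### 7.2 Limitations

Our bound on the number of pivots is doubly exponential in a power of $1/\eta$. The index is also static, whereas SRS supports updates.

The lower bound concerns filters over a file in a given order. It does not cover methods that encode information by reordering the file. Nor does it cover methods that use fetched points to decide what to fetch next, such as graph search and the function inversion methods of [7, 14].

## 8. CONCLUSIONS

We determined the exact asymptotic trade-off among index size, candidate fraction, approximation ratio and success probability for Euclidean filters. In the limit, no dataset needs more bits per point than Gaussian random data, whatever its clusters, distance scales or dimension. It remains open whether Theorem 1 holds with $\mathrm{poly}(1/\eta)$ pivots.

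## 9. REFERENCES

[1] E. Anagnostopoulos, I. Z. Emiris, and I. Psarros. Randomized embeddings with slack and high-dimensional approximate nearest neighbor. *ACM Trans. Algorithms*, 14(2), 2018.

[2] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*, 2017.

[3] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[4] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

[5] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70, 1985.

[6] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *SoCG*, 2004.

[7] I. Dinur, A. Golovnev, C. Yan, and Y. Zhu. Function inversion reporting. arXiv:2611.13294, 2026.

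[8] J. Gao and C. Long. RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search. In *SIGMOD*, 2024.

[9] A. Golovnev, S. Guo, S. Peters, and N. Stephens-Davidowitz. Revisiting time-space tradeoffs for function inversion. In *CRYPTO*, 2023.

[10] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 65(9), 2019.

[11] P. Indyk and T. Wagner. Approximate nearest neighbors in limited space. In *COLT*, 2018.

[12] A. Ingber, T. Courtade, and T. Weissman. Compression for quadratic similarity queries. *IEEE Trans. Inf. Theory*, 61(5), 2015.

[13] H. Jégou, M. Douze, and C. Schmid. Product quantization for nearest neighbor search. *IEEE Trans. Pattern Anal. Mach. Intell.*, 33(1), 2011.

[14] S. McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. In *ESA*, 2024.

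[15] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 21(4), 2007.

[16] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[17] K. R. Sahasranand and H. Tyagi. Communication complexity of distributed high dimensional correlation testing. *IEEE Trans. Inf. Theory*, 67(9), 2021.

[18] M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.

[19] D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell Syst. Tech. J.*, 41, 1962.

[20] Y. Sun, W. Wang, J. Qin, Y. Zhang, and X. Lin. SRS: Solving c-approximate nearest neighbor queries in high dimensional Euclidean space with a tiny index. *PVLDB*, 8(1), 2014.
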